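\documentclass{article}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sam}{\bar{\sigma}_{\mathrm{AM}}}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\FastMix}{\mathtt{FastMix}}

\title{A Short Proof of the Optimal Sample Complexity of\\
Decentralized Non-convex Optimization with Heterogeneous Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a network often compute stochastic gradients of very different quality. Chen, Wei, and Luo showed that the number of samples needed to find a stationary point is then governed by the arithmetic mean of the local standard deviations. We give a short, self-contained proof of this result. Their lower bound builds a separate hard function for every node and tunes it to the algorithm. We obtain the variance term from a single function, of which each node holds a multiple proportional to its noise level. This function is piecewise quadratic and its properties take a few lines to check. The probabilistic part of the proof is the computation of one expectation. We also prove the matching upper bound for their algorithm D-NSS, with the same step size, batch sizes, and iteration count, from three scalar inequalities and without a Lyapunov function.
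\end{abstract}

\section{Introduction}

In decentralized optimization, $m$ nodes minimize a common objective while each node samples only its own data and talks only to its neighbors. We study the smooth, possibly non-convex problem
\begin{equation}\label{eq_problem}
\min_{x\in\R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
in which node $i$ observes unbiased estimates of $\nabla f_i$ with variance at most $\sigma_i^2$. The goal is an $\epsilon$-stationary point, that is, a random point $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

Chen, Wei, and Luo \cite{chen} showed that the optimal total number of samples for problem \eqref{eq_problem} is
\begin{equation}\label{eq_rate}
\Theta\left(\frac{\Delta L\sam^2}{\epsilon^4}+\frac{m\Delta L}{\epsilon^2}\right),
\qquad \sam:=\frac1m\sum_{i=1}^m\sigma_i,
\end{equation}
where $\Delta$ is the initial gap and $L$ is the smoothness constant. Their main result is the lower bound \cite[Theorem 3.2]{chen}, and their algorithm D-NSS attains it \cite[Theorem 2.6]{chen}. The proof of the lower bound places $m$ hard functions on orthogonal subspaces, each with its own scale, length, and noise parameter. The lengths depend on how the algorithm divides its samples among the nodes, and the analysis imports three lemmas from \cite{carmon,arjevani}. The proof of the upper bound follows a Lyapunov function through several coupled recursions. This suggests two questions:
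\begin{itemize}
\item[(i)] \textit{Is there a direct reason why no algorithm can improve on the arithmetic mean?}
\item[(ii)] \textit{Can both bounds be proved briefly from first principles?}
\end{itemize}

The answer to (i) is a rescaling. Let $\Phi$ be an $L$-smooth function that is hard for a \emph{single} machine whose gradient oracle $G$ has variance at most $\sam^2$, and put
\begin{equation}\label{eq_split}
f_i=\frac{\sigma_i}{\sam}\,\Phi,\qquad g_i=\frac{\sigma_i}{\sam}\,G .
\end{equation}
Then $f=\Phi$, and node $i$ has variance at most $\sigma_i^2$. A sample from any node is a multiple of a sample of $G$, so the division of samples among the nodes plays no role.

To answer (ii), we take $\Phi$ to be a quadratic minus a sum of one-sided Huber functions, which can be analyzed on the spot. For the upper bound, we measure each error sequence of D-NSS by its root mean square over the whole run. Every recursion then becomes an inequality between numbers. Neither proof uses a result from \cite{chen} or from the literature on lower bounds and consensus.

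\subsection{Related Work}

For a common variance bound, Lu and De Sa \cite{lu} and Yuan et al.\ \cite{yuan} give nearly optimal decentralized methods. Xin et al.\ \cite{xin} allow different variances and obtain bounds in terms of the quadratic mean of the $\sigma_i$. The rate \eqref{eq_rate} and the algorithm D-NSS are due to \cite{chen}, which is the closest work to ours and contains the only earlier proof that we know. The consensus routine in D-NSS comes from Liu and Morse \cite{liu}. Our Lemma~\ref{lem_mix} is a version of the estimate of Ye et al.\ \cite[Proposition 1]{ye}, reproved for completeness. Comparing norms of entire sequences is the small-gain method, which Nedi\'c, Olshevsky, and Shi \cite{nedic} apply to gradient tracking for strongly convex problems.

For lower bounds, Carmon et al.\ \cite{carmon} introduce non-convex zero-chains, whose gradients reveal one coordinate at a time. We borrow this framework, together with their idea of finding a large partial derivative at the first small coordinate. Arjevani et al.\ \cite{arjevani} hide the next coordinate behind a Bernoulli variable, and our oracle is theirs. The splitting \eqref{eq_split} is a weighted form of the choice $f_1=\dots=f_m$ made for equal noise levels in \cite{lu,yuan,wang}. For the term $m\Delta L/\epsilon^2$ we keep the disjoint blocks of \cite{chen}, a device from finite-sum optimization \cite{fang,zhou}.

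Other non-convex chains have recently been designed for minimax problems by Song and Xu \cite{song} and for $(L_0,L_1)$-smooth problems by Liang and Luo \cite{liang}. Song and Xu also count Bernoulli successes by a first moment, as we do. Jung, Cho, and Yun \cite{jung} use convex chains of one-sided Huber functions to study step-size schedules. We have not seen the non-convex function \eqref{eq_phi} or the splitting \eqref{eq_split} in earlier work.

\section{D-NSS Algorithm}

This section recalls the method and the assumptions of \cite{chen} and states the upper bound.

\subsection{Algorithm Design}

When node $i$ averages $B_i$ samples, the mean of the $m$ local estimates has variance at most $m^{-2}\sum_i\sigma_i^2/B_i$. D-NSS takes $B_i$ proportional to $\sigma_i$, which is Neyman's allocation for stratified sampling \cite{neyman}:
\begin{equation}\label{eq_batch}
B_i=\left\lceil\frac{16\,\sigma_i\sam}{m\epsilon^2}\right\rceil,
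\qquad\text{so that}\qquad
\sum_{i=1}^m\frac{\sigma_i^2}{B_i}\le\frac{m^2\epsilon^2}{16}
\quad\text{and}\quad
\sum_{i=1}^m B_i\le\frac{16\sam^2}{\epsilon^2}+m .
\end{equation}
Algorithm~\ref{alg_dnss} combines these batches with gradient tracking and with the consensus routine in Algorithm~\ref{alg_mix}. The matrices $X^t,Y^t,S^t\in\R^{m\times d}$ have rows $x_i^t,y_i^t,s_i^t$. The communication matrix is $W$, and $\lambda_2$ is its second largest eigenvalue.

\begin{algorithm}[ht]
\caption{D-NSS \cite{chen}}\label{alg_dnss}
\begin{algorithmic}[1]
\STATE $x_i^0=x^0$ for all $i$, and $S^{-1}=Y^{-1}=0$
\FOR{$t=0,\dots,T-1$}
\STATE $y_i^t=\frac1{B_i}\sum_{j=1}^{B_i}g_i(x_i^t;\xi_{i,j}^t)$ at every node $i$, with fresh samples $\xi_{i,j}^t$
\STATE $S^t=\FastMix(S^{t-1}+Y^t-Y^{t-1},W,R_t)$
\STATE $X^{t+1}=\FastMix(X^t-\eta S^t,W,R_t)$
\ENDFOR
\STATE node $i$ returns $x_{i,\mathrm{out}}$, drawn uniformly from $x_i^0,\dots,x_i^T$
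\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\FastMix(Z,W,R)$}\label{alg_mix}
\begin{algorithmic}[1]
\STATE $Z^{-1}=Z^0=Z$ and $\beta=\big(1-\sqrt{1-\lambda_2^2}\big)\big/\big(1+\sqrt{1-\lambda_2^2}\big)$
\STATE $Z^{r+1}=(1+\beta)WZ^r-\beta Z^{r-1}$ for $r=0,\dots,R-1$
\STATE return $Z^R$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis of D-NSS}

We work under the assumptions of \cite{chen}. As usual, all samples are drawn independently.

\begin{assumption}\label{ass_gap}
The initial point satisfies $f(x^0)-\inf f\le\Delta<\infty$.
\end{assumption}

\begin{assumption}\label{ass_var}
For all $i$ and $x$, we have $\E_\xi\, g_i(x;\xi)=\nabla f_i(x)$ and $\E_\xi\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_i^2$, with $\sigma_i>0$.
\end{assumption}

\begin{assumption}\label{ass_smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and every $\nabla f_i$ is $mL$-Lipschitz.
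\end{assumption}

\begin{assumption}\label{ass_W}
The matrix $W$ is symmetric and nonnegative, and its nonzero entries are those on the diagonal and on the edges of the network. Moreover, $0\preceq W\preceq I$ and $\ker(I-W)=\operatorname{span}(\mathbf 1)$.
\end{assumption}

Write $\chi:=1-\lambda_2>0$ and $\zeta:=\big(\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2\big)^{1/2}$. The next theorem is \cite[Theorem 2.6]{chen} with explicit numbers of communication rounds.

\begin{theorem}\label{thm_upper}
Let Assumptions~\ref{ass_gap}--\ref{ass_W} hold. Run Algorithm~\ref{alg_dnss} with the batch sizes \eqref{eq_batch}, $\eta=1/(2L)$, $T=\lceil 32\Delta L/\epsilon^2\rceil$, and
\[
R_0=\left\lceil\frac{2}{\sqrt\chi}\log\Big(20m^2\big(1+\zeta/\epsilon\big)\Big)\right\rceil,
\qquad
R_t=\left\lceil\frac{2}{\sqrt\chi}\log(20m^2)\right\rceil\quad(t\ge1).
\]
Then $\E\|\nabla f(x_{i,\mathrm{out}})\|^2\le\epsilon^2$ at every node $i$. For $\epsilon^2\le2\Delta L$, the numbers of samples and of communication rounds are respectively
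\[
O\left(\frac{\Delta L\sam^2}{\epsilon^4}+\frac{m\Delta L}{\epsilon^2}\right)
\qquad\text{and}\qquad
\tilde O\left(\frac{\Delta L}{\sqrt\chi\,\epsilon^2}\right).
\]
\end{theorem}

\begin{remark}
If $\epsilon^2>2\Delta L$, no samples are needed, because $\|\nabla f(x^0)\|^2\le2\Delta L$. The first round also depends logarithmically on the initial gradients in \cite{chen}, where the notation $R_0=O(\chi^{-1/2}\log(m/\epsilon))$ absorbs the quantity $\sum_i\|y_i^0\|^2$.
\end{remark}

\section{Lower Bounds Under Heterogeneous Variance}

We now show that the sample complexity in Theorem~\ref{thm_upper} cannot be improved. The algorithms we consider include those of \cite[Definition 3.1]{chen}, and as there they start from $x^0=0$.

\begin{definition}[Decentralized first-order algorithms]\label{def_alg}
Every node keeps a memory, which is a subset of $\R^d$ and initially equals $\{0\}$. The following operations are available.
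\begin{itemize}
\item \textbf{Computation}: node $i$ draws a fresh sample $\xi$ and stores $g_i(x;\xi)$ for any points $x$ that were in its memory before the draw. It may also store linear combinations of stored vectors.
\item \textbf{Communication}: a node stores linear combinations of vectors that its neighbors hold or once held.
\item \textbf{Output}: when the algorithm stops, each node returns a vector from its memory.
\end{itemize}
Every decision, including where to sample and when to stop, may depend on earlier observations and on internal randomness. We denote by $N$ the total number of samples drawn by all nodes.
\end{definition}

The difficulty in a lower bound is that the algorithm decides where to sample. If the local functions are identical, it can use the least noisy node alone. If they are orthogonal, as in \cite{chen}, then $m$ different subproblems must be balanced against its allocation. Under \eqref{eq_split}, all nodes have the same ratio of signal to noise, and there is nothing to balance. Table~\ref{table_1} compares the resulting proofs.

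\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of \eqref{eq_rate}.}\label{table_1}
\vskip0.2cm
\begin{tabular}{lll}
\toprule
 & \textbf{Chen, Wei, and Luo \cite{chen}} & \textbf{This paper}\\
\midrule
Hard function & bump functions and Gaussian integrals & piecewise quadratic\\
Variance term & $m$ separately tuned chains & one chain\\
Instance depends on the algorithm & yes & no\\
Counting samples & a tail bound, then Markov at each node & one expectation\\
Upper bound & Lyapunov recursion & three scalar inequalities\\
Imported lemmas & four & none\\
\bottomrule
\end{tabular}
\end{table}

The main theorem is the following explicit form of \cite[Theorem 3.2]{chen}.

\begin{theorem}\label{thm_lower}
Let $\Delta,L,\sigma_1,\dots,\sigma_m>0$ and $0<\epsilon\le\sqrt{\Delta L/96}$. There are functions $f_i$ and stochastic gradients $g_i$ that satisfy Assumptions~\ref{ass_gap}--\ref{ass_smooth} and have the following property. On any network, if an algorithm from Definition~\ref{def_alg} returns at some node a point $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$, then
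\[
\E N\ \ge\ \frac{\Delta L}{256\,\epsilon^2}\max\left\{\frac{\sam^2}{16\,\epsilon^2},\,m\right\}
\ =\ \Omega\left(\frac{\Delta L\sam^2}{\epsilon^4}+\frac{m\Delta L}{\epsilon^2}\right).
\]
\end{theorem}

\begin{remark}
In \cite{chen}, both the instance and the admissible range of $\epsilon$ are defined through the expected fractions of samples taken at the nodes. For an adaptive algorithm, these fractions can themselves depend on the instance. This issue does not arise in Theorem~\ref{thm_lower}, where one instance serves all algorithms and the range of $\epsilon$ depends only on $\Delta L$.
\end{remark}

\section{Conclusion}

We have given an elementary proof that \eqref{eq_rate} is the optimal sample complexity under heterogeneous variance. The same weights $\sigma_i/\sam$ explain both directions: the algorithm uses them to divide the samples, and the hard instance uses them to divide the objective. The variance-reduced extension in \cite{chen}, which assumes mean-squared smoothness, is a separate result and is not treated here.

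\appendix

\section{Some Basic Results}

This appendix is needed only for the upper bound. We write $\|\cdot\|$ for the Euclidean and Frobenius norms. A bar denotes the average of the rows of a matrix, as in $\bar x^t=\frac1m\sum_i x_i^t$. The projection $P:=I-\frac1m\mathbf 1\mathbf 1^\top$ subtracts this average from every row.

\begin{lemma}\label{lem_mix}
Under Assumption~\ref{ass_W}, the output $Z^R$ of Algorithm~\ref{alg_mix} has the same row average as $Z$, and
\[
\|PZ^R\|\le 2e^{-R\sqrt\chi/2}\,\|PZ\| .
\]
\end{lemma}

\begin{proof}
We have $Z^r=\pi_r(W)Z$, where $\pi_{-1}=\pi_0=1$ and $\pi_{r+1}(\lambda)=(1+\beta)\lambda\pi_r(\lambda)-\beta\pi_{r-1}(\lambda)$. Since $\pi_r(1)=1$, the average is preserved, and it remains to bound $|\pi_r|$ on $[0,\lambda_2]$. If $\lambda_2=0$, then $\pi_r(0)=0$ for $r\ge1$. Otherwise let $q=\sqrt\beta\in(0,1)$. Then $(1+q^2)\lambda_2=2q$, and so $\chi=(1-q)^2/(1+q^2)\le(1-q)^2$. For $\lambda=\lambda_2\cos\theta$ with $0<\theta\le\pi/2$, the recurrence reads $\pi_{r+1}=2q\cos\theta\,\pi_r-q^2\pi_{r-1}$, and its solution is
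\[
\pi_r(\lambda)=q^r\Big(\cos r\theta+(\cos\theta-q)\frac{\sin r\theta}{\sin\theta}\Big).
\]
Now $|\cos\theta-q|\le(1-\cos\theta)+(1-q)\le\sin\theta+(1-q)$ and $|\sin r\theta|\le r\sin\theta$. With $\tau=r(1-q)\ge r\sqrt\chi$, this gives $|\pi_r(\lambda)|\le e^{-\tau}(2+\tau)\le2e^{-\tau/2}$. The case $\theta=0$ follows by continuity.
\end{proof}

Because averages are preserved, induction on $t$ in Algorithm~\ref{alg_dnss} gives
\begin{equation}\label{eq_mean}
\bar s^t=\bar y^t\qquad\text{and}\qquad\bar x^{t+1}=\bar x^t-\eta\bar y^t .
\end{equation}

\section{The Proof of Theorem~\ref{thm_upper}}

For the analysis only, let the algorithm also perform iteration $t=T$. For a random sequence $A=(A^0,\dots,A^T)$, define
\[
\|A\|_T:=\Big(\frac1{T+1}\sum_{t=0}^{T}\E\|A^t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, and the delayed sequence $(0,A^0,\dots,A^{T-1})$ has norm at most $\|A\|_T$. We must show that $\|\nabla f(x_i)\|_T\le\epsilon$. We do so by relating the three numbers
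\[
u:=L\|PX\|_T,\qquad v:=\|\bar y\|_T,\qquad w:=\|PS\|_T .
\]
They are finite, since Lipschitz gradients and bounded variances give all iterates finite second moments.

Let $\nabla\mathbf f(X)$ be the matrix with rows $\nabla f_i(x_i)$. It is an $mL$-Lipschitz function of $X$. Given the past, the rows of the noise $E^t:=Y^t-\nabla\mathbf f(X^t)$ are independent and centered, with variances at most $\sigma_i^2/B_i$. By \eqref{eq_batch}, the noise and its row average $\bar e^t$ satisfy
\begin{equation}\label{eq_noise}
\|E\|_T\le m\epsilon/4\qquad\text{and}\qquad\|\bar e\|_T\le\epsilon/4 .
\end{equation}

\paragraph{Consensus.}
The contraction factor in Lemma~\ref{lem_mix} is at most $\rho:=1/(10m^2)$ in every iteration, and at most $\rho/(1+\zeta/\epsilon)$ when $t=0$. Since $\|PY^0\|\le\zeta+\|E^0\|$, we start from $PX^0=0$ and $\|PS^0\|\le\rho(\epsilon+\|E^0\|)$. For $t\ge1$, the updates and \eqref{eq_mean} give
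\begin{align*}
\|PX^t\|&\le\rho\big(\|PX^{t-1}\|+\eta\|PS^{t-1}\|\big),\\
\|PS^t\|&\le\rho\big(\|PS^{t-1}\|+\|E^t\|+\|E^{t-1}\|+mL\|X^t-X^{t-1}\|\big),\\
\|X^t-X^{t-1}\|&\le\|PX^t\|+\|PX^{t-1}\|+\sqrt m\,\eta\|\bar y^{t-1}\| .
\end{align*}
Insert the third line into the second and take $\|\cdot\|_T$. The triangle inequality, \eqref{eq_noise}, and $\eta L=1/2$ yield
\begin{equation}\label{eq_gain}
u\le\rho\Big(u+\frac w2\Big)
\qquad\text{and}\qquad
w\le\rho\Big(w+\epsilon+\frac{m\epsilon}2+2mu+\frac{m^{3/2}v}2\Big).
\end{equation}
The first inequality gives $u\le\rho w$. As $\rho+2m\rho^2\le1/2$, the second then gives $w\le\rho(2\epsilon+m\epsilon+m^{3/2}v)\le3\rho m^2(\epsilon+v)$. Hence
\begin{equation}\label{eq_consensus}
mu\le0.03\,(\epsilon+v).
\end{equation}
The vector $\bar y^t-\nabla f(\bar x^t)$ is the sum of $\bar e^t$ and the row average of $\nabla\mathbf f(X^t)-\nabla\mathbf f(\mathbf 1\bar x^t)$, and the latter has norm at most $mL\|PX^t\|$. Therefore
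\begin{equation}\label{eq_delta}
\delta:=\|\bar y-\nabla f(\bar x)\|_T\le\epsilon/4+mu\le0.28\,\epsilon+0.03\,v .
\end{equation}

\paragraph{Descent.}
By \eqref{eq_mean}, the $L$-smoothness of $f$, and $\eta L=1/2$,
\[
f(\bar x^{t+1})\le f(\bar x^t)-\frac{3\eta}4\|\bar y^t\|^2+\eta\big\langle\bar y^t-\nabla f(\bar x^t),\,\bar y^t\big\rangle .
\]
Average over $t=0,\dots,T$, take expectations, and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq_descent}
\frac34v^2\le\frac{\Delta}{\eta(T+1)}+\delta v\le\frac{\epsilon^2}{16}+\delta v .
\end{equation}
With \eqref{eq_delta}, this becomes $v\,(0.72\,v-0.28\,\epsilon)\le\epsilon^2/16$, which forces $v\le0.6\,\epsilon$. Then \eqref{eq_consensus} and \eqref{eq_delta} give $u\le0.05\,\epsilon$ and $\delta\le0.3\,\epsilon$. Since $\|\nabla f(x_i^t)-\nabla f(\bar x^t)\|\le L\|PX^t\|$, every node satisfies
\[
\big(\E\|\nabla f(x_{i,\mathrm{out}})\|^2\big)^{1/2}=\|\nabla f(x_i)\|_T\le u+\delta+v\le\epsilon .
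\]

The algorithm uses $T\sum_iB_i$ samples and $2\sum_{t<T}R_t$ communication rounds. For $\epsilon^2\le2\Delta L$ we have $T\le34\Delta L/\epsilon^2$, and the two complexity bounds follow from \eqref{eq_batch} and the choice of $R_t$. \qed

\section{The Proof of Theorem~\ref{thm_lower}}

Set
\[
a:=\frac{6\epsilon}L,\qquad
D:=\left\lfloor\frac{\Delta L}{96\,\epsilon^2}\right\rfloor\ge\frac{\Delta L}{192\,\epsilon^2}.
\]
Let $h$ be the one-sided Huber function with $h(0)=0$ and $h'(s)=\min\{\max\{s,0\},2a\}$. Our hard function on $\R^D$ is
\begin{equation}\label{eq_phi}
\Phi(z):=\frac L3\sum_{k=1}^D\Big(\frac{z_k^2}2-h(z_{k-1}+z_k)\Big),\qquad\text{where }z_0:=a .
\end{equation}
Its partial derivatives are
\begin{equation}\label{eq_partial}
\partial_k\Phi(z)=\frac L3\big(z_k-h'(z_{k-1}+z_k)-h'(z_k+z_{k+1})\big),
\end{equation}
with the last term absent when $k=D$. For $z\in\R^D$, let $\prog(z)$ be the index of its last nonzero coordinate, with $\prog(0)=0$.

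\begin{lemma}\label{lem_chain}
The following hold for the function $\Phi$ and all $z\in\R^D$.
\begin{itemize}
\item[(a)] $\nabla\Phi$ is $L$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Delta$.
\item[(b)] If $\prog(z)=j<D$, then $|\partial_{j+1}\Phi(z)|\le4\epsilon$, and $\partial_k\Phi(z)=0$ for all $k>j+1$.
\item[(c)] If $z_D=0$, then $\|\nabla\Phi(z)\|\ge2\epsilon$. Hence $\|\nabla\Phi(z)\|^2\ge4\epsilon^2\big(1-\prog(z)/D\big)$ for every $z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The arguments of $h$ in \eqref{eq_phi} form the vector $Az+(a,0,\dots,0)$, where $A$ is the identity plus a shift and so has operator norm at most $2$. The difference quotients of $h'$ lie in $[0,1]$. Thus $\nabla\Phi(z)-\nabla\Phi(z')=\frac L3(I-A^\top\Lambda A)(z-z')$ for some diagonal matrix $0\preceq\Lambda\preceq I$. The symmetric matrix $I-A^\top\Lambda A$ has its eigenvalues in $[-3,1]$, which proves the first claim. Next, $h$ is $2a$-Lipschitz and each $z_k$ occurs in at most two of its arguments, so
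\[
\Phi(z)-\Phi(0)\ge\frac L3\sum_{k=1}^D\Big(\frac{z_k^2}2-4a|z_k|\Big)\ge-\frac{8La^2D}3=-\frac{96\,\epsilon^2D}{L}\ge-\Delta .
\]

(b) For $k>j$, formula \eqref{eq_partial} reduces to $\partial_k\Phi(z)=-\frac L3h'(z_{k-1})$. This has absolute value at most $2aL/3=4\epsilon$, and it vanishes when $k>j+1$.

(c) Since $z_0=a$ and $z_D=0$, there is an index $k$ with $z_{k-1}\ge a>z_k$. As $h'$ is nondecreasing and $h'(s)\ge s$ for $s\le2a$, we have $h'(z_{k-1}+z_k)\ge h'(a+z_k)\ge a+z_k$. Together with $h'\ge0$, formula \eqref{eq_partial} gives $\partial_k\Phi(z)\le-La/3=-2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
We give one instance for each term of the maximum. In both we may assume $\E N<\infty$.

\paragraph{The variance term.}
Define $p$ by $1/p=1+\sam^2/(16\epsilon^2)$, and let $\xi\sim\mathrm{Bernoulli}(p)$. Let $G(z;\xi)$ be the vector $\nabla\Phi(z)$ with its coordinate $\prog(z)+1$, if there is one, multiplied by $\xi/p$. Then $G$ is unbiased, and Lemma~\ref{lem_chain}(b) gives
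\begin{equation}\label{eq_oracle}
\E_\xi\|G(z;\xi)-\nabla\Phi(z)\|^2\le16\epsilon^2\Big(\frac1p-1\Big)=\sam^2
\qquad\text{and}\qquad
\prog\big(G(z;\xi)\big)\le\prog(z)+\xi .
\end{equation}
Take $f_i=(\sigma_i/\sam)\Phi$ and $g_i=(\sigma_i/\sam)G$. The weights $\sigma_i/\sam$ have mean $1$ and are at most $m$. Hence $f=\Phi$, and Assumptions~\ref{ass_gap}--\ref{ass_smooth} follow from Lemma~\ref{lem_chain}(a) and \eqref{eq_oracle}.

List the samples of all nodes as $\xi_1,\xi_2,\dots$ in the order in which they are drawn, breaking ties by node index. Linear combinations and communication cannot increase the largest value of $\prog$ seen so far in the network. By \eqref{eq_oracle}, the $n$-th sample increases it by at most $\xi_n$, whichever node draws it. Thus $\prog(\hat x)\le\xi_1+\dots+\xi_N$. The event $\{N\ge n\}$ is decided before $\xi_n$ is drawn, so
\[
\E\prog(\hat x)\le\sum_{n\ge1}p\,\mathbb P(N\ge n)=p\,\E N .
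\]
Lemma~\ref{lem_chain}(c) now gives $\epsilon^2\ge\E\|\nabla f(\hat x)\|^2\ge4\epsilon^2(1-p\,\E N/D)$, and therefore
\begin{equation}\label{eq_first}
\E N\ge\frac{3D}{4p}\ge\frac{3D}4\cdot\frac{\sam^2}{16\,\epsilon^2}.
\end{equation}

\paragraph{The term proportional to $m$.}
Write $x=(x^{(1)},\dots,x^{(m)})\in(\R^D)^m$, and take $f_i(x)=\Phi(\sqrt m\,x^{(i)})$ with exact gradients $g_i=\nabla f_i$. Each $\nabla f_i$ is $mL$-Lipschitz. The $i$-th block of $\nabla f(x)$ is $m^{-1/2}\nabla\Phi(\sqrt m\,x^{(i)})$, so $\nabla f$ is $L$-Lipschitz. Also $f(0)=\Phi(0)$ and $f\ge\inf\Phi$. Hence Assumptions~\ref{ass_gap}--\ref{ass_smooth} hold.

By Lemma~\ref{lem_chain}(b), a sample at node $i$ increases the largest value of $\prog$ in block $i$ by at most one, and it does not affect the other blocks. Thus $\sum_i\prog(\hat x^{(i)})\le N$, and Lemma~\ref{lem_chain}(c) gives
\[
\|\nabla f(\hat x)\|^2=\frac1m\sum_{i=1}^m\big\|\nabla\Phi(\sqrt m\,\hat x^{(i)})\big\|^2\ge4\epsilon^2\Big(1-\frac N{mD}\Big).
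\]
Taking expectations, we obtain
\begin{equation}\label{eq_second}
\E N\ge\frac{3D}4\cdot m .
\end{equation}

Use the first instance if $\sam^2/(16\epsilon^2)\ge m$, and the second otherwise. Since $3D/4\ge\Delta L/(256\,\epsilon^2)$, the theorem follows from \eqref{eq_first} and \eqref{eq_second}.
\end{proof}

\end{document}
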